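# Randomization-based analysis of variance with many treatments: a test statistic valid for any number of contrasts

Claude

*Autonomous unpublished manuscript*

## Summary

The Fisher randomization test using the studentized statistic $X^2$ is asymptotically conservative for Neyman's null hypothesis when the number of treatments $J$ is fixed. It is shown that this guarantee fails in balanced experiments with $N$ units once $J$ reaches the order $N^{2/3}$, and that beyond this order the type I error can tend to one. A modified statistic is proposed. Its randomization test is exact under Fisher's null hypothesis and asymptotically valid under Neyman's, with no restriction on the growth of the numbers of treatments and contrasts, and with as few as two units per treatment. When the number of contrasts diverges, the type I error converges to the nominal level under arbitrary treatment effect heterogeneity. The test attains the optimal detection rate.

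*Some key words:* Factorial experiment; Finite population; Fisher randomization test; One-way layout; Weak null hypothesis.

## 1. Introduction

A Fisher randomization test is exact for the sharp null hypothesis of no individual effects. Whether it can also test Neyman's null hypothesis of no average effects depends on the statistic. For the one-way layout, Ding & Dasgupta (2018, Theorem 3) proved that a studentized statistic $X^2$ is asymptotically $\chi^2_{J-1}$ under the first hypothesis, and stochastically dominated by $\chi^2_{J-1}$ under the second. This is a finite population counterpart of the theory of Chung & Romano (2013). Wu & Ding (2021) extended it to general contrasts, and Cohen & Fogarty (2022) to other statistics by prepivoting. These results keep the number of treatments fixed. Factorial and screening experiments, however, often have many treatments and little replication.

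The closest design-based theory for such experiments is that of Shi & Ding (2026). Their Berry–Esseen bounds justify conservative Wald-type inference with diverging $J$, provided that the number of contrasts is small relative to $N$. With independent observations, Akritas & Papadatos (2004) and Anatolyev & Sølvsten (2023) gave large-sample tests of many restrictions, and Tuvaandorj (2021) studied permutation tests with a diverging number of instruments. Sudijono et al. (2026) proved finite-sample validity under Neyman's null hypothesis for two treatments and binary outcomes.

We first find the number of treatments at which the randomization test using $X^2$ breaks down. We then construct a statistic for which the theorems of Ding & Dasgupta (2018) and Wu & Ding (2021) hold for contrast matrices of any rank, including rank proportional to $N$. For diverging rank, stochastic domination improves to asymptotic equality. All proofs are in the Supplementary Material.

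## 2. Completely randomized experiment with many treatments

Unit $i$ has fixed potential outcomes $Y_i(j)$ $(i=1,\ldots,N;\ j=1,\ldots,J)$, with means $\bar Y(j)$ and variances $\sigma_j^2=N^{-1}\sum_i\{Y_i(j)-\bar Y(j)\}^2$. The assignment $W=(W_1,\ldots,W_N)$ is uniform over all allocations with $N_j\ge2$ units in group $j$, and we observe $Y_i^{\rm obs}=Y_i(W_i)$. Let $p_j=N_j/N$. Let $\bar Y^{\rm obs}(j)$ and $s_j^2$ be the sample mean and variance in group $j$, the latter with divisor $N_j-1$.

Let $C$ be an $m\times J$ matrix of rank $m$ whose rows sum to zero. The two hypotheses are
$$H_0(\text{Fisher}):Y_i(1)=\cdots=Y_i(J)\ \text{ for all } i,\qquad H_0(\text{Neyman}):C\{\bar Y(1),\ldots,\bar Y(J)\}^{\rm T}=0.$$
We consider sequences of experiments in which $J$, $m$, $C$, the group sizes and the potential outcomes may all change with $N$.

Let the columns of the $J\times m$ matrix $B$ be an orthonormal basis of the row space of $C\,{\rm diag}(N_j^{-1/2})$, and let $H=BB^{\rm T}$. Define
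$$\theta_j=N_j^{1/2}\bar Y(j),\qquad \hat\theta_j=N_j^{1/2}\bar Y^{\rm obs}(j),\qquad \Lambda=\theta^{\rm T}H\theta,\qquad \ell=\max_j H_{jj}/N_j .$$
Then $H_0(\text{Neyman})$ says that $\Lambda=0$, and $\ell$ is the largest leverage of a unit on the tested contrasts. In the one-way layout, $m=J-1$, $H_{jj}=1-p_j$, and $\hat\theta^{\rm T}H\hat\theta$ is the treatment sum of squares.

## 3. The Fisher randomization test and regularity conditions

For a statistic $T$, let $T^*$ be its value when $W$ is replaced by an independent copy and the observed outcomes are held fixed. The $p$-value is $p(T)={\rm pr}(T^*\ge T\mid W)$. Under $H_0(\text{Fisher})$, ${\rm pr}\{p(T)\le\alpha\}\le\alpha$ for every $N$ and every $T$. We fix $\alpha\in(0,1)$ and write $z_{1-\alpha}=\Phi^{-1}(1-\alpha)$, where $\Phi$ is the standard normal distribution function.

The statistic of Ding & Dasgupta (2018) and Wu & Ding (2021) is
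$$X^2=\hat\theta^{\rm T}B\hat\Sigma^{-1}B^{\rm T}\hat\theta,\qquad \hat\Sigma=B^{\rm T}{\rm diag}(s_j^2)B,$$
which we set to zero if $\hat\Sigma$ is singular. Their theory assumes that $J$ is fixed and that each $p_j$ has a positive limit. We use the following conditions instead.

**Condition 1.** For a constant $K\ge1$ and all $j$, $\sigma_j^2\ge K^{-1}$ and $N^{-1}\sum_iY_i(j)^4\le K$.

**Condition 2.** As $N\to\infty$, $\ell/m\to0$.

Our statistics are invariant to a common change of location and scale, so Condition 1 need only hold after such a change. Wu & Ding (2021) also use four moments to analyse the randomization distribution. The dependence among the potential outcomes of a unit is unrestricted.

Condition 2 involves only the design. It holds automatically if $m\to\infty$ or $\min_jN_j\to\infty$. In the one-way layout it is equivalent to $J\min_jN_j\to\infty$, which for a balanced design is just $N\to\infty$.

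## 4. Sampling properties of the $X^2$ statistic with many treatments

Consider the balanced one-way layout with $N_j=n$. Let $\gamma_j=N^{-1}\sum_i\{Y_i(j)-\bar Y(j)\}^3/\sigma_j^3$ be the skewness under treatment $j$, and let $\langle\cdot\rangle$ denote an average over $j$. Define
$$\lambda=\frac{J^3}{N^2},\qquad \Gamma=2\langle\gamma^2\rangle-\frac{\langle\gamma/\sigma\rangle^2}{\langle\sigma^{-2}\rangle}-\frac{\langle\gamma\sigma^3\rangle^2}{\langle\sigma^2\rangle^3}.$$

**Theorem 1.** *In the balanced one-way layout, assume $H_0(\text{Neyman})$ and Condition 1, with uniformly bounded potential outcomes, $J\to\infty$ and $\log J=o(n)$. If $\lambda=O(1)$, then*
$${\rm pr}\{p(X^2)\le\alpha\}=1-\Phi\{z_{1-\alpha}-\Gamma(\lambda/2)^{1/2}\}+o(1).$$
*If $\lambda\to\infty$ and $\liminf\Gamma>0$, then ${\rm pr}\{p(X^2)\le\alpha\}\to1$.*

With equal variances, $\Gamma$ is twice the variance of the $\gamma_j$, so differences in skewness make the test anti-conservative. For example, let $u_i$ be the standardized indicator of a set of $\lfloor N/5\rfloor$ units, and let $Y_i(j)=(-1)^ju_i$. Then $\Gamma\to9/2$. If $J=n^2$, the nominal 5% test has limiting type I error $0.94$.

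**Corollary 1.** *Along a sequence of balanced one-way layouts with $J\to\infty$ and $\log J=o(n)$, the test using $X^2$ controls the asymptotic type I error for all populations covered by Theorem 1 if and only if $J=o(N^{2/3})$.*

*Remark 1.* For independent samples, Akritas & Papadatos (2004) found that the large-sample approximation for the weighted statistic needs group sizes that grow quickly relative to $J$. Theorem 1 shows that the randomization test does not remove this problem. It reproduces the bias that $X^2$ has in the pooled population, which need not be its actual bias.

## 5. A test statistic that controls type I error for any number of contrasts

The bias comes from dividing by many estimated variances. For large $m$ we therefore centre the unweighted quadratic form and studentize only once. Let
$$U=\hat\theta^{\rm T}H\hat\theta-\sum_jH_{jj}s_j^2 .$$
Centring of this kind is used by Akritas & Papadatos (2004) and Kline et al. (2020). With $\rho_j=N_j/(N_j-1)$, the relevant variance is
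$$v^2=2\sum_{j\ne k}H_{jk}^2\sigma_j^2\sigma_k^2+2\sum_j\rho_jH_{jj}^2\sigma_j^4 .$$

A conservative estimator of $v^2$ is not enough, because it would also shrink the randomization distribution. In particular, we cannot replace $\sigma_j^4$ by $s_j^4$ in small groups. We use the null hypothesis to borrow information about each mean from the other groups. For a unit $i$ in group $j$, let
$$r_i=H_{jj}\{Y_i^{\rm obs}-\bar Y^{\rm obs}(j)\}+N_j^{-1/2}(H\hat\theta)_j .$$
In the one-way layout, $r_i$ is $1-p_j$ times the difference between $Y_i^{\rm obs}$ and the average outcome outside group $j$. Define
$$g_j=\frac1{2N_j(N_j-1)}\sum_{i\ne i':\,W_i=W_{i'}=j}(Y_i^{\rm obs}-Y_{i'}^{\rm obs})^2r_ir_{i'},$$
$$\hat V=2\sum_j\rho_j\Big(s_j^2\sum_{k\ne j}H_{jk}^2s_k^2-g_j\Big),\qquad \hat v^2=\max\Big\{\hat V,\ \frac2m\Big(\sum_jH_{jj}s_j^2\Big)^2\Big\}.$$
The proposed statistic is
$$T=\begin{cases}X^2,& m^3\ell\le1,\\ m+(2m)^{1/2}\,U/\hat v,& m^3\ell>1,\end{cases}$$
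where $U/\hat v$ is set to zero if $\hat v=0$. The design alone determines which form is used. The following theorem is our main result.

**Theorem 2.** *Assume Conditions 1 and 2.*

*(i) Whether or not either null hypothesis holds, $\sup_t|{\rm pr}(T^*\ge t\mid W)-{\rm pr}(\chi^2_m\ge t)|\to0$ in probability.*

*(ii) Under $H_0(\text{Neyman})$,*
$$\limsup_{N\to\infty}\,\sup_t\{{\rm pr}(T\ge t)-{\rm pr}(\chi^2_m\ge t)\}\le0,\qquad \limsup_{N\to\infty}{\rm pr}\{p(T)\le\alpha\}\le\alpha.$$

*(iii) Under $H_0(\text{Fisher})$, or under $H_0(\text{Neyman})$ with $m\to\infty$,*
$$\sup_t|{\rm pr}(T\ge t)-{\rm pr}(\chi^2_m\ge t)|\to0,\qquad {\rm pr}\{p(T)\le\alpha\}\to\alpha.$$

The theorem holds along every sequence of populations, so its conclusions are uniform over the populations that satisfy Condition 1 with a given $K$. In a balanced one-way layout it covers the whole range $2\le J\le N/2$.

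*Remark 2.* If $J$ is fixed and the $p_j$ have positive limits, then $T=X^2$ for all large $N$. The conclusions of Ding & Dasgupta (2018) and Wu & Ding (2021) therefore apply to $T$ under their original assumptions. The cut-off in the definition of $T$ is chosen for convenience.

*Remark 3.* Conservativeness is usual in finite population inference, and part (iii) shows that it disappears when there are many contrasts. Apart from a factor $N/(N-1)$, the covariance matrix of $\hat\theta$ is ${\rm diag}(\sigma_j^2)$ minus an unidentifiable positive semidefinite matrix. The trace of that matrix, $\sum_jp_j\sigma_j^2$, is bounded, whereas $U$ fluctuates on the scale $m^{1/2}$.

*Remark 4.* With independent errors, Anatolyev & Sølvsten (2023) estimate the analogue of $v^2$ by leaving out three observations, and they also suggest imposing the null hypothesis. Their test is asymptotically exact if every group has at least four units, and uses an upward-biased estimator otherwise. Theorem 2 allows groups of two or three.

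## 6. Power of the Fisher randomization test using $T$

**Theorem 3.** *Assume Condition 2.*

*(i) Under Condition 1, if $\Lambda/m^{1/2}\to\infty$, then ${\rm pr}\{p(T)\le\alpha\}\to1$.*

*(ii) Under Condition 1, if $m^3\ell>1$ and $\Lambda=O(m^{1/2})$, then ${\rm pr}\{p(T)\le\alpha\}=1-\Phi(z_{1-\alpha}-\Lambda/v)+o(1)$.*

*(iii) Let $0\le\Lambda_N=o(m^{1/2})$. For any sequence of tests of level $\alpha$ under $H_0(\text{Fisher})$, there are populations with $\Lambda=\Lambda_N$, satisfying Condition 1 with $K=4$ for large $N$, along which the power is at most $\alpha+o(1)$.*

Thus validity under Neyman's null hypothesis costs nothing in the detection rate, even in comparison with tests that are valid only under Fisher's.

## 7. Discussion

Some replication is necessary. Suppose that $J=N$ is even and that $Y_i(j)=\varepsilon_i+\nu_j$, where $(\varepsilon_i)$ and $(\nu_j)$ are independent, uniformly random, balanced vectors of signs. Every realization satisfies Condition 1 with $K=8$ and has $\Lambda=N$ in the one-way layout. Yet the vector of observed outcomes is independent of $W$. Any test of level $\alpha$ under $H_0(\text{Fisher})$ therefore has average power at most $\alpha$.

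Our guarantees under Neyman's null hypothesis are asymptotic. We have not derived rates of convergence or studied finite-sample accuracy numerically. Covariate adjustment and stratified designs with many treatments are natural next problems.

# Supplementary Material

§S1 gives notation and lemmas, and §S2 proves the theorems.

## S1. Lemmas

Condition 1 is assumed throughout this section. We write $\lesssim$ for inequality up to a constant that does not depend on $N$. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. A function $f$ on the units is *centred* if $\sum_if(i)=0$, and $\|f\|_N^2=N^{-1}\sum_if(i)^2$.

Label the treatments so that $H_{jj}/N_j$ is nonincreasing. Split the *positions* $1,\ldots,N$ into consecutive blocks $I_1,\ldots,I_J$ of sizes $N_1,\ldots,N_J$. A uniform permutation $\pi$ generates the experiment: unit $\pi(a)$ receives treatment $j$ if $a\in I_j$. For $a\in I_j$, let
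$$e_a(i)=Y_i(j)-\bar Y(j),\qquad x_a=e_a\{\pi(a)\},\qquad \ell_a=H_{jj}/N_j.$$
Then $Ex_a^4\le16K$, $\ell_a\le1$ and $\sum_a\ell_a=m$. Let $Z=\hat\theta-\theta$, so that $Z_j=N_j^{-1/2}\sum_{a\in I_j}x_a$. Let $\Sigma=B^{\rm T}{\rm diag}(\sigma_j^2)B$, whose eigenvalues lie in $[K^{-1},K]$.

We use two published limit theorems.

* Bolthausen (1984). If an array $(w_{ai})$ has zero row and column sums and $S=\sum_aw_{a\pi(a)}$ has variance $\varsigma^2>0$, then the Kolmogorov distance of $S/\varsigma$ from $\mathcal N(0,1)$ is at most a universal constant times $N^{-1}\sum_{a,i}|w_{ai}|^3/\varsigma^3$.
* de Jong (1987, Theorem 5.2). Suppose that $\tilde x$ has independent mean-zero coordinates, with bounded fourth moments and variances bounded away from zero. If $A$ is symmetric with zero diagonal and $\|A\|/\|A\|_F\to0$, then $\tilde x^{\rm T}A\tilde x$, divided by its standard deviation, converges to $\mathcal N(0,1)$.

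The first has the following consequence. If the $f_a$ are centred, $N^{-1}\sum_{a,i}|f_a(i)|^3\to0$, and the variance of $\sum_af_a\{\pi(a)\}$ converges, then this sum has a normal limit, possibly degenerate. Indeed, centring the array over $a$ multiplies the sum of absolute cubes by at most eight. We call this the combinatorial central limit theorem.

**Lemma S1.** *For centred functions $f_a$, $f_{ab}$ and $h_{ab}$,*
$$E\Big[\sum_af_a\{\pi(a)\}\Big]^2=\frac N{N-1}\sum_a\|f_a\|_N^2-\frac1{N-1}\Big\|\sum_af_a\Big\|_N^2\le2\sum_a\|f_a\|_N^2,\tag{S1}$$
$$E\Big[\sum_{a\ne b}f_{ab}\{\pi(a)\}h_{ab}\{\pi(b)\}\Big]^2\lesssim\sum_{a\ne b}\|f_{ab}\|_N^2\|h_{ab}\|_N^2.\tag{S2}$$
*For constants $w_j$,*
$$E\Big\{\sum_jw_j(s_j^2-\sigma_j^2)\Big\}^2\lesssim\sum_jw_j^2/N_j.\tag{S3}$$

*Proof.* The classical formula (S1) follows because, for $a\ne b$, the expectation of $f_a\{\pi(a)\}f_b\{\pi(b)\}$ is $-\sum_if_a(i)f_b(i)/\{N(N-1)\}$.

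For (S2), let $w_{ab}=\|f_{ab}\|_N\|h_{ab}\|_N$ and expand the square. Consider pairs $(a,b)$ and $(a',b')$ that involve $k\in\{2,3,4\}$ distinct positions. Their term is an average, over $k$ distinct units, of a product of four centred functions $\phi_1,\ldots,\phi_4$. By inclusion–exclusion, the sum over distinct units is a signed sum of boundedly many products $\prod_P\sum_i\prod_{s\in P}\phi_s(i)$, where $P$ runs through the parts of a partition of $\{1,2,3,4\}$.

A singleton part gives zero. Any other part gives at most $\prod_{s\in P}N^{1/2}\|\phi_s\|_N$ in absolute value. The term is thus $O(N^{2-k}w_{ab}w_{a'b'})$. Each pair has at most $4N^{k-2}$ partners of this type, and $2w_{ab}w_{a'b'}\le w_{ab}^2+w_{a'b'}^2$, which proves (S2).

For (S3), apply (S1) and (S2) to
$$s_j^2-\sigma_j^2=\frac1{N_j}\sum_{a\in I_j}(x_a^2-\sigma_j^2)-\frac1{N_j(N_j-1)}\sum_{a\ne b\in I_j}x_ax_b.\qquad\square$$

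Call a sequence of deterministic matrices with $N$ columns *admissible* if their operator norms are bounded and column $a$ has squared length $\lesssim\ell_a$, uniformly in $a$. The next lemma replaces $x$ by an independent vector. Comparison with independent sampling goes back to Hájek (1961), and the sequential construction is in the spirit of Berkes & Philipp (1979). Bounds on the triangular part of a matrix play a related role in Kolesár et al. (2026).

**Lemma S2.** *Let $m\to\infty$. We can construct $\pi$ together with a vector $\tilde x$ of independent coordinates, with $\tilde x_a$ distributed as $x_a$, such that:*

*(a) $\sum_a\ell_aE(x_a-\tilde x_a)^2=o(m)$;*

*(b) $E|A(x-\tilde x)|^2=o(m)$ for every admissible $A$;*

*(c) $E|x^{\rm T}Ax-\tilde x^{\rm T}A\tilde x|=o(m^{1/2})$ for every admissible symmetric $A$ with zero diagonal.*

*Proof.* First, we construct the coupling. Let $u_1,\ldots,u_N$ be independent and uniform on $(0,1)$, and let $\mathcal F_a=\sigma(u_1,\ldots,u_a)$. At step $a$, rank the $N-a+1$ unused units by $e_a(i)$, breaking ties by label. Let $\pi(a)$ be the unit of rank $\lceil(N-a+1)u_a\rceil$. Let $\tilde x_a$ be the $\lceil Nu_a\rceil$th smallest of all $N$ values $e_a(i)$. Then $\pi$ is uniform and $\tilde x$ has the required law.

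Second, we discard the last positions. Fix $\epsilon\in(0,1)$. Call $a$ *early* if $a\le\lceil(1-\epsilon)N\rceil$, and *late* otherwise. At least $\epsilon N$ units are unused at an early step. Because $\ell_a$ is nonincreasing, its sum over late positions is at most $\epsilon m$.

The late positions contribute $\lesssim\epsilon m$ in (a). By (S1) and (S2), the terms of $Ax$ and $x^{\rm T}Ax$ that involve a late position have total second moment $\lesssim\epsilon m$. The same holds for $\tilde x$ by independence. These constants do not depend on $\epsilon$. It therefore suffices to prove the three claims for fixed $\epsilon$, restricted to early positions. From now on $A$ is so restricted, and constants may depend on $\epsilon$.

Third, we bound the coupling error. For early $a$, let $F_a$ and $\hat F_a$ be the distribution functions of $e_a$ over all units and over the unused units. By (S1), $E\{\hat F_a(t)-F_a(t)\}^2\lesssim F_a(t)\{1-F_a(t)\}/N$. Also $F_a(t)\{1-F_a(t)\}\lesssim\min(1,t^{-4})$. Hence
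$$E|x_a-\tilde x_a|=E\int|\hat F_a(t)-F_a(t)|\,dt\lesssim N^{-1/2}.$$
Interpolation with the fourth moment gives $E(x_a-\tilde x_a)^2\lesssim N^{-1/3}$, which proves (a).

For early $a$, define
$$R_a=E(x_a\mid\mathcal F_{a-1})=\frac1{N-a+1}\sum_{b\ge a}e_a\{\pi(b)\},\qquad D_a=x_a-R_a,\qquad \delta_a=D_a-\tilde x_a,$$
and set these to zero for late $a$. By (S1), $E|R|^2\lesssim1$. Both $(D_a)$ and $(\delta_a)$ are martingale differences, and $E(D_a^2\mid\mathcal F_{a-1})\le\|e_a\|_N^2/\epsilon\lesssim1$.

Moreover, $E(\delta_a^2\mid\mathcal F_{a-1})\le\omega_a$, where $\omega_a=E\{(x_a-\tilde x_a)^2\mid\mathcal F_{a-1}\}\lesssim1$ for early $a$. Thus $E\omega_a^2\lesssim E\omega_a\lesssim N^{-1/3}$. By orthogonality,
$$E|A(x-\tilde x)|^2\le2E|AR|^2+2E|A\delta|^2\lesssim1+mN^{-1/3},$$
which proves (b).

Finally, we prove (c). Write $x^{\rm T}Ax=D^{\rm T}AD+2R^{\rm T}Ax-R^{\rm T}AR$, where $E|R^{\rm T}AR|\lesssim1$. We have
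$$D^{\rm T}AD-\tilde x^{\rm T}A\tilde x=2\sum_aD_a\sum_{b<a}A_{ab}\delta_b+2\sum_a\delta_a\sum_{b<a}A_{ab}\tilde x_b .$$
Both sums are martingales. The first has second moment $\lesssim\sum_{a,b}A_{ab}^2E\delta_b^2\lesssim mN^{-1/3}$. By the Cauchy–Schwarz inequality and independence of the $\tilde x_b$, the second has second moment
$$\lesssim\sum_a(E\omega_a^2)^{1/2}\Big\{E\Big(\sum_{b<a}A_{ab}\tilde x_b\Big)^4\Big\}^{1/2}\lesssim mN^{-1/6}.$$

It remains to bound $R^{\rm T}Ax$. Let $y(i)$ be the vector with entries $e_a(i)/(N-a+1)$ at early positions and zero elsewhere, so that $N^{-1}\sum_i|y(i)|^2\lesssim N^{-1}$. Then
$$R^{\rm T}Ax=\sum_{b,c}f_{bc}\{\pi(b)\}x_c,\qquad f_{bc}(i)=\sum_{a\le b}A_{ca}y_a(i).$$
The $f_{bc}$ are centred, and $\sum_c\|f_{bc}\|_N^2\lesssim\|A\|^2/N$ for each $b$. By (S2), the sum over $b\ne c$ has bounded second moment.

Let $L$ be the lower triangular part of $A$. The vector with entries $f_{cc}(i)$ is $Ly(i)$. The sum over $b=c$ therefore has expected absolute value
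$$\lesssim\sum_c\|f_{cc}\|_N\le\Big(N\sum_c\|f_{cc}\|_N^2\Big)^{1/2}\lesssim\|L\|.$$

To bound $\|L\|$, let $k=\lceil m^{1/3}\rceil$ and group the positions by the value of $\lceil km^{-1}\sum_{b\le a}\ell_b\rceil$. This gives at most $k$ intervals, on each of which $\sum\ell_a\le m/k+1$. The diagonal blocks of $L$ have Frobenius norms $\lesssim(m/k+1)^{1/2}$. The rest of $L$ is a sum of at most $k$ rectangular submatrices of $A$, each of norm at most $\|A\|$. Hence $\|L\|\lesssim m^{1/3}$, and (c) follows. $\square$

**Lemma S3.** *Let $m\to\infty$, and let $A$ be admissible and symmetric with zero diagonal. If $v_A^2=2\sum_{a,b}A_{ab}^2Ex_a^2Ex_b^2\gtrsim m$, then $x^{\rm T}Ax/v_A\to\mathcal N(0,1)$ in distribution. In particular, let $M$ be a deterministic matrix with $K^{-1}H\preceq M\preceq KH$, and let*
$$v_M^2=2\sum_{j,k}M_{jk}^2\sigma_j^2\sigma_k^2+2\sum_j\frac{M_{jj}^2\sigma_j^4}{N_j-1}.$$
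*Then $v_M^2\asymp m$, and $(Z^{\rm T}MZ-\sum_jM_{jj}s_j^2)/v_M\to\mathcal N(0,1)$.*

*Proof.* The first claim follows from Lemma S2(c) and de Jong's theorem.

For the second, write $Z^{\rm T}MZ-\sum_jM_{jj}s_j^2=x^{\rm T}Ax$. Here $A$ has zero diagonal, $A_{ab}=M_{jk}(N_jN_k)^{-1/2}$ for $a\in I_j$ and $b\in I_k$ with $j\ne k$, and $A_{ab}=M_{jj}/(N_j-1)$ for distinct $a,b\in I_j$. For every vector $x$, both $Z^{\rm T}MZ$ and $\sum_jM_{jj}s_j^2$ lie in $[0,K|x|^2]$, so $\|A\|\le K$. Column $a\in I_j$ has squared length at most $2(M^2)_{jj}/N_j\le2K^2\ell_a$. Finally, $v_A^2=v_M^2\asymp\|M\|_F^2\asymp m$. $\square$

**Lemma S4.** *If $m\to\infty$, then $\hat v^2=v^2+o_p(m)+O_p\{(m\Lambda)^{1/2}+\Lambda\}$ and ${\rm pr}(\hat v^2\ge m/K^2)\to1$.*

*Proof.* Let $G_{jk}=N_j^{-1/2}H_{jk}$ for $j\ne k$, let $G_{jj}=0$, and let $\xi=GZ$. Then $\|G\|\le1$, and the map $x\mapsto\xi$ is admissible. For $a\in I_j$,
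$$r_{\pi(a)}=H_{jj}x_a+\xi_j+N_j^{-1/2}(H\theta)_j .$$
Let $V(x)$ be the value of $\hat V$ when the last term is omitted, and let $q_{ab}=(x_a-x_b)^2/2$. By (S1), $E(H_{jj}x_a+\xi_j)^2\lesssim H_{jj}$. Since $Eq_{ab}^2\lesssim1$,
$$E|\hat V-V(x)|\lesssim\sum_j\{H_{jj}^{1/2}|(H\theta)_j|+(H\theta)_j^2\}\le(m\Lambda)^{1/2}+\Lambda.$$

*First, we show that $V(\tilde x)=v^2+o_p(m)$.* In this step every quantity is computed from $\tilde x$, so $\xi_j$ is independent of block $j$, $EZ_j^4\lesssim1$ and $E\xi_j^4\lesssim H_{jj}^2$. Let $h_j$ and $t_j$ be the averages of $q_{ab}\tilde x_a\tilde x_b$ and $q_{ab}(\tilde x_a+\tilde x_b)$ over distinct $a,b\in I_j$. Both are bounded in $L^{4/3}$, because no variable appears to a power above three. We have $V/2=V_1-V_2-V_3-V_4$, where
$$V_1=\sum_{j\ne k}\rho_jH_{jk}^2s_j^2s_k^2,\quad V_2=\sum_j\rho_jH_{jj}^2h_j,\quad V_3=\sum_j\rho_jH_{jj}t_j\xi_j,\quad V_4=\sum_j\rho_js_j^2\xi_j^2 .$$
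Since $Eh_j=-\sigma_j^4$, $E\xi_j=0$ and $E\xi_j^2=N_j^{-1}\sum_{k\ne j}H_{jk}^2\sigma_k^2$, we obtain $EV=v^2$. We bound the four fluctuations in turn.

Expanding about the means gives ${\rm var}(V_1)\lesssim\sum_jH_{jj}^2+\sum_{j,k}H_{jk}^4\lesssim m$. The von Bahr–Esseen inequality gives $E|V_2-EV_2|^{4/3}\lesssim\sum_jH_{jj}^{8/3}\le m$.

For $V_3$, truncate $t_j$ at a level $\tau$. The discarded part has expected absolute value $\lesssim m\tau^{-1/3}$. With $w_j=\rho_jH_{jj}t_j1(|t_j|\le\tau)$, the remaining part is
$$(Ew)^{\rm T}GZ+\sum_{j\ne k}G_{jk}(w_j-Ew_j)Z_k,$$
which has second moment $\lesssim\tau^2m$. Taking $\tau=m^{1/4}$ gives $E|V_3|=o(m)$.

For $V_4$, let $\xi_{jk}=\xi_j-G_{jk}Z_k$. The variable $V_{4k}=\sum_{j\ne k}\rho_js_j^2\xi_{jk}^2$ does not involve block $k$, and
$$V_4-V_{4k}=\rho_ks_k^2\xi_k^2+Z_k^2\sum_j\rho_jG_{jk}^2s_j^2+2Z_k\sum_j\rho_jG_{jk}s_j^2\xi_{jk}.$$
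The first two terms have second moments $\lesssim H_{kk}^2$. The last sum is independent of $Z_k$, and is the conditional expectation of $\sum_j\rho_jG_{jk}s_j^2\xi_j$ given the blocks other than $k$. By Jensen's inequality, its second moments add over $k$ to at most $\|G\|^2\sum_jE(\rho_js_j^2\xi_j)^2\lesssim m$. The Efron–Stein inequality now gives ${\rm var}(V_4)\le\sum_kE(V_4-V_{4k})^2\lesssim m$.

*Second, we show that $E|V(x)-V(\tilde x)|=o(m)$.* Independently of $(x,\tilde x)$, draw $(j,k)$ with probability $H_{jk}^2/m$. Then draw uniform ordered pairs of distinct positions $(a,b)$ from $I_j$ and $(c,d)$ from $I_k$. The index $j$ has distribution $H_{jj}/m$, and each of the four positions has distribution $(\ell_1,\ldots,\ell_N)/m$. Groups with $H_{jj}=0$ contribute nothing to $V$. With $\zeta=\xi_j/H_{jj}^{1/2}$, the ratio $V(x)/(2m)$ is the average over these indices of
$$\Psi=\rho_jq_{ab}\{1(k\ne j)q_{cd}-(H_{jj}^{1/2}x_a+\zeta)(H_{jj}^{1/2}x_b+\zeta)\}.$$

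Define $\tilde\zeta$ and $\tilde\Psi$ in the same way from $\tilde x$. By Lemma S2(a) and (b), the vector $(x_a,x_b,x_c,x_d,\zeta)$ differs from its counterpart by $o(1)$ in $L^2$, and both are tight. Hence $\Psi-\tilde\Psi\to0$ in probability. By independence, $\tilde\Psi$ is bounded in $L^{4/3}$. It remains to prove that $\Psi$ is uniformly integrable.

Given the indices, $\zeta=\sum_{a'}w_{a'}x_{a'}$ with $|w|\le1$ and $w_a=w_b=0$. Condition also on $\pi(a)$ and $\pi(b)$. By (S1) applied to the other $N-2$ units, the conditional variance of $\zeta$ is bounded. Each remaining $x_{a'}$ has conditional mean at most $2\max_i|e_{a'}(i)|/(N-2)\lesssim N^{-1/2}$ in absolute value. Therefore
$$E\{\zeta^2\mid\text{indices},\pi(a),\pi(b)\}\lesssim1.\tag{S4}$$

The expectation of a nonnegative function of at most four units drawn without replacement is at most a universal constant times its value with replacement. Together with (S4), this bounds in $L^{4/3}$ all terms of $\Psi$ that contain at most one factor $\zeta$.

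The remaining term satisfies $q_{ab}\zeta^2\le\tau\zeta^2+q_{ab}^2\zeta^2/\tau$ for every $\tau>0$. By (S4), $Eq_{ab}^2\zeta^2\lesssim1$. Also $\zeta^2$ is uniformly integrable, because $E\tilde\zeta^4\lesssim1$ and $E(\zeta-\tilde\zeta)^2\to0$. Thus $\Psi$ is uniformly integrable, and $E|\Psi-\tilde\Psi|\to0$.

*Finally, we treat the maximum in $\hat v^2$.* By (S3), its second argument is $2({\rm tr}\,\Sigma)^2/m+o_p(m)$. Since
$$2m/K^2\le2({\rm tr}\,\Sigma)^2/m\le2\,{\rm tr}(\Sigma^2)\le v^2,$$
both claims follow. $\square$

## S2. Proofs of the theorems

*Proof of Theorem 1.* Define
$$z_j=Z_j/\sigma_j,\qquad y_j=n^{-1/2}\sum_{a\in I_j}(x_a^2/\sigma_j^2-1),\qquad \Delta_j=\frac{s_j^2}{\sigma_j^2}-1=\frac{n^{1/2}y_j+1-z_j^2}{n-1}.$$
Hoeffding's (1963) inequality holds for sampling without replacement, so $z_j$ and $y_j$ have uniformly sub-Gaussian tails. Hence $E|\Delta_j|^k\lesssim n^{-k/2}$ for each fixed $k$, and ${\rm pr}(\min_j\Delta_j<-1/2)\le4Je^{-cn}\to0$ for some $c>0$. Outside this event, under $H_0(\text{Neyman})$,
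$$X^2=\sum_j\frac{z_j^2}{1+\Delta_j}-\Big\{\sum_j\frac{z_j}{\sigma_j(1+\Delta_j)}\Big\}^2\Big/\sum_j\frac1{\sigma_j^2(1+\Delta_j)}.\tag{S5}$$

First, we record a variance bound. The sets of units in two different groups form a uniformly chosen edge of the Kneser graph on $n$-subsets of $N$ points. Its adjacency eigenvalues are $(-1)^k\binom{N-n-k}{n-k}$ for $k=0,\ldots,n$ (Lovász, 1979). Functions of two different groups therefore have absolute correlation at most $n/(N-n)=1/(J-1)$. If $f_j$ depends only on group $j$, then
$${\rm var}\Big(\sum_jf_j\Big)\le2\sum_j{\rm var}(f_j).\tag{S6}$$

Second, we compute moments. Let $\kappa_j=Ex_a^4/\sigma_j^4$ for $a\in I_j$. The third-moment formula for simple random sampling gives
$$n^{1/2}E(z_j^2y_j)=\frac{(N-n)(N-2n)}{(N-1)(N-2)}(\kappa_j-1)=\kappa_j-1+o(1).$$
Up to $o(1)$, the pair $(z_j,y_j)$ has variances $1$ and $\kappa_j-1$ and covariance $\gamma_j$. Apply the combinatorial central limit theorem along any sequence of indices $j$ for which these converge. The sub-Gaussian tails then give, uniformly in $j$,
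$$E(1-z_j^2)^2=2+o(1),\qquad E(z_j^2y_j^2)=\kappa_j-1+2\gamma_j^2+o(1).$$

Third, we expand (S5). With $f_j=\Delta_j(1-z_j^2)+z_j^2\Delta_j^2$,
$$\frac{z_j^2}{1+\Delta_j}=1+(z_j^2-1-\Delta_j)+f_j+O(z_j^2|\Delta_j|^3).$$
The moments above give $nEf_j=2+2\gamma_j^2+o(1)$ and $Ef_j^2\lesssim n^{-1}$. By (S6), the first sum in (S5) is
$$J+\sum_j(z_j^2-1-\Delta_j)+\frac Jn\{2+2\langle\gamma^2\rangle+o_p(1)\}+o_p(J^{1/2}).$$
Here $\sum_j(z_j^2-1-\Delta_j)=x^{\rm T}Ax$, where $A_{ab}=\{(n-1)\sigma_j^2\}^{-1}$ for distinct $a,b\in I_j$ and $A_{ab}=0$ otherwise. This matrix is admissible, with $v_A^2=2Jn/(n-1)$, so Lemma S3 applies.

Similarly, $z_j/(1+\Delta_j)=z_j-z_j\Delta_j+O(|z_j|\Delta_j^2)$ and $n^{1/2}E(z_j\Delta_j)=\gamma_j+o(1)$. By (S6),
$$\sum_j\frac{z_j}{\sigma_j(1+\Delta_j)}=-\frac J{n^{1/2}}\{\langle\gamma/\sigma\rangle+o_p(1)\}+O_p(J^{1/2}).$$
The denominator in (S5) is $J\{\langle\sigma^{-2}\rangle+o_p(1)\}$. Since $\lambda=J/n^2$, we obtain
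$$\frac{X^2-J}{(2J)^{1/2}}=S_N+\beta(\lambda/2)^{1/2}+o_p(1+\lambda^{1/2}),\qquad \beta=2+2\langle\gamma^2\rangle-\frac{\langle\gamma/\sigma\rangle^2}{\langle\sigma^{-2}\rangle},\tag{S7}$$
where $S_N\to\mathcal N(0,1)$ in distribution.

Finally, the randomization distribution is the sampling distribution for the imputed population $Y_i^*(j)=Y_i^{\rm obs}$, which is bounded. By (S1) applied to its first three moments, its variance is $\langle\sigma^2\rangle+o_p(1)$ and its third central moment is $\langle\gamma\sigma^3\rangle+o_p(1)$. Its value of $\beta$ is therefore
$$2+\langle\gamma\sigma^3\rangle^2/\langle\sigma^2\rangle^3+o_p(1)=\beta-\Gamma+o_p(1).$$

Expansion (S7) holds along every sequence of populations with given bounds, and hence uniformly over them. On the scale of (S7), the $1-\alpha$ quantile of the randomization distribution is thus
$$z_{1-\alpha}+(\beta-\Gamma)(\lambda/2)^{1/2}+o_p(1+\lambda^{1/2}).$$
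The test rejects exactly when the statistic exceeds this quantile. Comparison with (S7) proves both claims. $\square$

*Proof of Corollary 1.* If $\lambda\to0$, the rejection probability tends to $\alpha$, because $\Gamma$ is bounded. Otherwise, pass to a subsequence on which $\lambda$ has a limit in $(0,\infty]$, and use the example after Theorem 1. $\square$

*Proof of Theorem 2.* We first prove the statements in (ii) and (iii) about the sampling distribution. Under $H_0(\text{Neyman})$, $B^{\rm T}\hat\theta=B^{\rm T}Z$. Every subsequence has a further subsequence of one of the following three types, so it suffices to treat these.

*Case 1: $m^3\ell>1$.* Here $m^4>m/\ell\to\infty$. Lemma S3 with $M=H$ and Lemma S4 give $U/\hat v\to\mathcal N(0,1)$. Since $(\chi_m^2-m)/(2m)^{1/2}$ has the same limit, the Kolmogorov distance between $T$ and $\chi^2_m$ tends to zero.

In the other two cases $m^3\ell\le1$, so that $m^2\ell=(m^3\ell)^{3/4}(\ell/m)^{1/4}\to0$. Applying (S3) to each entry gives
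$$E\|\hat\Sigma-\Sigma\|_F^2\lesssim\sum_jH_{jj}^2/N_j\le m\ell=o(m^{-1}).$$
With $M=B\Sigma^{-1}B^{\rm T}$, it follows that, whether or not the null hypothesis holds,
$$X^2=\hat\theta^{\rm T}M\hat\theta\,\{1+o_p(m^{-1/2})\}.\tag{S8}$$
By (S1), $E(Z^{\rm T}MZ)\le2m$. Hence $X^2=Z^{\rm T}MZ+o_p(m^{1/2})$ under $H_0(\text{Neyman})$.

*Case 2: $m^3\ell\le1$ and $m\to\infty$.* We have $\sum_jM_{jj}\sigma_j^2=m$ and $\sum_{j,k}M_{jk}^2\sigma_j^2\sigma_k^2=m$. Thus $v_M^2=2m+O(m\ell)$, and $\sum_jM_{jj}s_j^2=m+o_p(1)$ by (S3). Lemma S3 gives $(X^2-m)/(2m)^{1/2}\to\mathcal N(0,1)$, and we conclude as in Case 1.

*Case 3: $m^3\ell\le1$ and $m$ is constant.* Here $\ell\to0$. Let $Z_0=\Sigma^{-1/2}B^{\rm T}Z$. For a unit vector $u$, we can write $u^{\rm T}Z_0=\sum_aw_ax_a$ with $w_a^2\le K\ell_a$ and $\sum_aw_a^2Ex_a^2=1$. By (S1), ${\rm cov}(Z_0)\preceq N(N-1)^{-1}I$. Along a further subsequence it converges to some $\Omega\preceq I$.

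Since $\sum_a|w_a|^3\lesssim m\ell^{1/2}\to0$, the combinatorial central limit theorem and the Cramér–Wold device give $Z_0\to\mathcal N(0,\Omega)$. So $X^2=|Z_0|^2+o_p(1)$ converges to a sum of $m$ independent $\chi_1^2$ variables with weights in $[0,1]$. This gives the one-sided bound for each $t$. It holds uniformly in $t$ by monotonicity and the continuity of the $\chi^2_m$ distribution function.

Under $H_0(\text{Fisher})$, all the $e_a$ coincide, and $\sum_aw_a=0$ because the rows of $C$ sum to zero. Then (S1) gives $\Omega=I$, and the limit is $\chi_m^2$.

We next prove (i). The imputed population satisfies $H_0(\text{Fisher})$, and $E\{N^{-1}\sum_i(Y_i^{\rm obs})^4\}\le K$. By (S3) and $N_j\ge2$, its variance is at least
$$N^{-1}\sum_j(N_j-1)s_j^2\ge(2K)^{-1}-o_p(1).$$
For any $\epsilon>0$ there is therefore a constant $K'$ such that, for large $N$, the imputed population satisfies Condition 1 with constant $K'$ with probability at least $1-\epsilon$. We have shown that the Kolmogorov distance between $T$ and $\chi^2_m$ tends to zero along every sequence of populations satisfying $H_0(\text{Fisher})$ and Condition 1 with constant $K'$. It thus tends to zero uniformly over them, which proves (i).

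Finally, let $\bar F_m(t)={\rm pr}(\chi_m^2\ge t)$. By (i), $p(T)=\bar F_m(T)+o_p(1)$. For each $u\in(0,1)$, the results on the sampling distribution give $\limsup{\rm pr}\{\bar F_m(T)\le u\}\le u$ in the setting of (ii), and ${\rm pr}\{\bar F_m(T)\le u\}\to u$ in the setting of (iii). Take $u=\alpha\pm\epsilon$ and let $\epsilon\to0$. $\square$

*Proof of Theorem 3.* By Theorem 2(i), the critical value is $m+O_p(m^{1/2})$. If $m\to\infty$, it is $m+(2m)^{1/2}\{z_{1-\alpha}+o_p(1)\}$. By passing to subsequences, we may treat the two forms of $T$ separately.

Suppose that $m^3\ell>1$. By (S1), $\theta^{\rm T}HZ=O_p(\Lambda^{1/2})$. Lemma S3 then gives
$$U=vS_N+\Lambda+O_p(\Lambda^{1/2}),$$
where $S_N\to\mathcal N(0,1)$. If $\Lambda=O(m^{1/2})$, Lemma S4 gives $\hat v/v\to1$ in probability, which proves (ii). If $\Lambda/m^{1/2}\to\infty$, then $U=\Lambda\{1+o_p(1)\}$, while $\hat v^2=O_p(m+\Lambda)$ and ${\rm pr}(\hat v>0)\to1$. Hence $U/\hat v\to\infty$ in probability.

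Suppose that $m^3\ell\le1$ and $\Lambda/m^{1/2}\to\infty$. Cases 2 and 3 above show that $Z^{\rm T}MZ=m+O_p(m^{1/2})$, a statement that involves only the centred outcomes. Hence
$$\hat\theta^{\rm T}M\hat\theta\ge m+\Lambda/K+O_p(m^{1/2}+\Lambda^{1/2}).$$
By (S8), $(X^2-m)/m^{1/2}\to\infty$ in probability. This completes (i).

For (iii), we use the standard mixture argument (Ingster & Suslina, 2003). Let the $\varepsilon_i$ be independent $\mathcal N(0,1)$ variables. Independently, let $\eta$ be uniform on $\{\pm(\Lambda_N/m)^{1/2}\}^m$. Put
$$Y_i(j)=\varepsilon_i+\nu_j,\qquad \nu_j=N_j^{-1/2}(B\eta)_j.$$
Then $H\theta=B\eta$, so every realization has $\Lambda=\Lambda_N$. Also $\sum_jE\nu_j^4\le3(\Lambda_N/m)^2\sum_jH_{jj}^2\le3\Lambda_N^2/m\to0$. Condition 1 with $K=4$ therefore holds with probability tending to one.

Given $W$ and $\eta$, the observed vector is $\mathcal N(D_W\eta,I)$, where the matrix $D_W$ has entries $B_{W_ik}/N_{W_i}^{1/2}$ and orthonormal columns. The likelihood ratio of the mixture over $\eta$ to the model with $\eta=0$ has second moment
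$$\cosh^m(\Lambda_N/m)\le\exp\{\Lambda_N^2/(2m)\}\to1.$$
The total variation distance between the two laws of the data thus tends to zero. When $\eta=0$, every realization satisfies $H_0(\text{Fisher})$, so the test rejects with probability at most $\alpha$. Its average power under the mixture is therefore at most $\alpha+o(1)$. Hence some realization satisfying Condition 1 has power at most $\alpha+o(1)$. $\square$
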